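# What the eigenvalues of a folded time series can detect: deformed semicircle law and contiguity to the GOE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $N\times N$ symmetric matrix obtained by folding a linear time series. We assume a positive spectral density, a filter with $\sum|k||c_k|<\infty$, and innovations with a smooth density and more than four moments. We determine the deformed semicircle law exactly. We then prove that, after this law is mapped onto the semicircle law, the joint law of all $N$ eigenvalues is mutually contiguous with that of the Gaussian orthogonal ensemble (GOE). The correlation need not be weak. It follows that the eigenvalues distinguish two such series consistently if and only if the values of their spectral densities are differently distributed. For series of unit variance, the threshold for detecting autocorrelations $d_k$ from the eigenvalues is $\sum_{k\ge1}d_k^2\asymp1/N$, and the fourth moment attains it.

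## I. Introduction

The eigenvalues of a large symmetric matrix with independent entries follow the semicircle law, so a departure from this law is evidence of structure in the entries. Hisakado and Kaneko [1] made this into a tool for time series. They fold $N^2$ observations into a symmetric matrix and use its spectral moments to test whether the series is normal i.i.d. They found the fourth moment $2+\frac43\sum_{k\ge1}d_k^2$, and attributed the deviations in exchange rate data to temporal correlation rather than to fat tails. Their analysis rests on moments and simulations, and is continued in [2].

Earlier work on correlated entries gives limiting spectral distributions [3–5], rigidity and local universality [6, 7], and mesoscopic fluctuations [8]. Each of these results concerns particular statistics. The joint law of all eigenvalues has been compared with the Gaussian one for invariant ensembles, where it is explicit [9, 10]. The closest result for other ensembles that we know is due to Chen and Li [11]. They derive closeness of spectra in total variation, after Gaussian noise is added, from low-degree indistinguishability. That hypothesis fails here, since one sample autocorrelation separates a correlated series from white noise.

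This leaves the basic question about the method of [1]: which properties of a time series can be detected by *some* statistic of the eigenvalues? An answer requires control of the whole spectrum of a matrix whose correlations have order one.

We answer the question for the short memory linear processes of Section II. The eigenvalues determine the distribution of the values of the spectral density, and nothing else can be detected consistently. In particular, the lag at which a correlation acts and the law of the innovations cannot.

The mechanism is as follows. Add a GOE matrix to a given matrix, and consider the probability of any spectral event. Its derivatives along cycles of matrix entries are divided differences of its gradient, and Bessel's inequality bounds them all. The gradient is therefore a smooth function of the eigenvalue, so the probability depends essentially only on smooth linear statistics. This is a static counterpart of the homogenization of Dyson Brownian motion [12], and it needs no local law.

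Section II states the results. Section III constructs the deformed semicircle law. Section IV estimates linear statistics and the largest eigenvalue. Section V passes from linear statistics to the whole spectrum, and Section VI proves contiguity. Section VII concludes.

## II. Time series, the Wigner matrix and main results

Let
$$A_n=\sum_{k\in\mathbb Z}c_k\xi_{n-k},\qquad d_k=\operatorname{Cov}(A_0,A_k),\qquad f(\theta)=\sum_kd_ke^{ik\theta}.$$
We call this real series *admissible* if the following hold.

**(A1)** $\sum_k(1+|k|)|c_k|<\infty$, and $f>0$ everywhere.

**(A2)** The $\xi_n$ are i.i.d. with mean $0$, variance $1$, and $\mathrm E|\xi|^p<\infty$ for some $p\in(4,5]$. They have a positive $C^\infty$ density $\varrho$, and each $\varrho^{(j)}(\xi)/\varrho(\xi)$ has finite moments of all orders.

Condition (A2) covers the normal law and the $t$ distributions with more than four degrees of freedom. By the Wiener–Lévy theorem applied to $\sqrt f$, every Gaussian series with $f>0$ and $\sum|k||d_k|<\infty$ is admissible. This includes exponential decay, and power decay $d_k=(1+|k|)^{-\gamma}$ with $\gamma>2$.

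The folded matrix is
$$S_{ij}=S_{ji}=N^{-1/2}A_{(i-1)N+j},\qquad1\le i\le j\le N.$$
Let $P_N$ be the joint law of its ordered eigenvalues. We write $S=\sum_nA_nB_n$, with $B_n=0$ if time $n$ is not used.

Let $\nu_f$ be the law of $f(\theta)$ for uniform $\theta$, and let $[f_-,f_+]$ be its support. Brackets $\langle\cdot\rangle$ denote the average over $\theta$. Put $G_\mu(z)=\int(z-y)^{-1}d\mu(y)$. Throughout, $W$ is an independent GOE matrix with $\mathrm EW_{ij}^2=(1+\delta_{ij})/N$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

**Theorem 1 (deformed semicircle law).** *For an admissible series, there is a unique probability measure $\tau$ on $[f_-,f_+]$ with*
$$2G_{\nu_f}=G_\tau-G_\tau'/G_\tau.\tag{1}$$
*The eigenvalue distribution of $S$ converges in probability to a symmetric law $\mu_f$ whose Stieltjes transform solves*
$$G(z)=\int\frac{d\tau(y)}{z-yG(z)}.\tag{2}$$
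*Its density is $\sqrt{E^2-x^2}$ times a positive analytic function on $[-E,E]$, where $E^2=\min_{v>f_+}v^2G_\tau(v)$. Moreover $\|S\|\to E$ in probability. The laws $\mu_f$ and $\nu_f$ determine each other.*

Let $\chi$ be the increasing map that carries $\mu_f$ to the semicircle law on $[-2,2]$. It is analytic near $[-E,E]$, and we extend it to a diffeomorphism of $\mathbb R$. Let $Q_{N,f}$ be the joint eigenvalue law of $\chi^{-1}(W)$.

Two sequences of laws $P_N,Q_N$ are *mutually contiguous* if $P_N(\mathcal A_N)\to0$ is equivalent to $Q_N(\mathcal A_N)\to0$ for all events $\mathcal A_N$. In that case no test between them is consistent.

**Theorem 2 (the whole spectrum).** *For every admissible series, $P_N$ and $Q_{N,f}$ are mutually contiguous.*

**Theorem 3 (what can be detected).**

*(a) Take two admissible series with spectral densities $f,\tilde f$ and possibly different innovation laws. If $\nu_f=\nu_{\tilde f}$, their joint eigenvalue laws are mutually contiguous. Otherwise the total variation distance between these laws tends to $1$.*

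*(b) Fix an innovation law satisfying (A2). Let the filter depend on $N$, with $d_0=1$, $\sum(1+|k|)|c_k|\le C$ and $f\ge1/C$. If $N\sum_{k\ge1}d_k^2$ is bounded, then $P_N$ is mutually contiguous with the GOE eigenvalue law. If it tends to infinity, then $\operatorname{Tr}S^4-2N\to\infty$ in probability, whereas this statistic is tight for white noise.*

For example, the variance-one autoregressions with a single coefficient $\pm r$ at a single lag $k$ all have the same $\nu_f$. No eigenvalue statistic consistently detects the sign, the lag, or the choice between normal and $t_5$ innovations.

## III. Deformed semicircle law

### A. The measure $\tau$

If $f$ is constant, take $\tau=\nu_f$. Otherwise, for a law $\nu$ on $[f_-,f_+]$ and $v\in\mathbb C^+$, put
$$g(v)=\int_v^\infty\exp\Big(-2\int\log(v'-y)\,d\nu(y)\Big)dv'.$$
We claim that there is a probability measure $\tau$ on $[f_-,f_+]$ with
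$$g(v)=\exp\Big(-\int\log(v-y)\,d\tau(y)\Big).\tag{3}$$
Such representations belong to the Markov–Krein correspondence [14]. The point here is that $\tau$ is positive.

Suppose first that $\nu$ is uniform on at least three points. Then $g$ is a Schwarz–Christoffel map whose exterior angles sum to $2\pi$, so its image is a bounded convex polygon. Since $g(v)\sim1/v$, the polygon lies in the lower half-plane and has a real side through $g(\infty)=0$. By convexity, $\arg g(x)$ increases from $-\pi$ to $0$ along the real axis.

Define $\tau((x,\infty))=-\arg g(x)/\pi$. The logarithms of the two sides of (3) have bounded imaginary parts with the same boundary values, and they agree at infinity. This proves (3). A general $\nu$ follows by weak approximation and compactness.

Take $\nu=\nu_f$. Then $-g'/g=G_\tau$ and $g''/g'=-2G_{\nu_f}$, which gives (1). For uniqueness, note that $F=1/G_\tau$ solves $F'=2G_{\nu_f}F-1$ and is $O(v)$, while nonzero homogeneous solutions grow like $v^2$. Expanding (1) at infinity gives
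$$\int y\,d\tau=d_0,\qquad\operatorname{Var}\tau=\tfrac23\operatorname{Var}\nu_f=\tfrac43\sum_{k\ge1}d_k^2.\tag{4}$$

We also need
$$\int\frac{d\tau(y)}{(v_0-y)^2}=\infty\qquad\text{for every }v_0\in[f_-,f_+].\tag{5}$$
Suppose the integral is finite, and let $v=v_0+i\eta$ with $\eta\downarrow0$. Then $G_\tau(v)$ and $G_\tau'(v)$ have real limits. The first limit is nonzero, because $|g'|$ is bounded below and, by (3), $|g|$ is bounded above. So (1) gives $\operatorname{Im}G_{\nu_f}(v)\to0$. But $f$ is Lipschitz and takes the value $v_0$, so $\nu_f([v_0-\eta,v_0+\eta])\ge c\eta$. This is a contradiction.

### B. The self-consistent equation

For $z\in\mathbb C^+$ and $x\in[0,1]$, consider
$$w(x,\theta)=\frac1{u(x)-a(x)f(\theta)},\qquad a(x)=\int_0^x\langle w\rangle,\qquad u(x)=z-\int_x^1\langle fw\rangle.\tag{6}$$
This is a quadratic vector equation with the bounded symmetric kernel $f(\theta)1_{x'<x}+f(\theta')1_{x'>x}$. By [15, Theorem 2.1], it has a unique solution with $\operatorname{Im}w<0$. Each $w(x,\theta)$ is the Stieltjes transform of a symmetric probability measure on $[-2\sqrt{f_+},2\sqrt{f_+}]$. We define $\mu_f$ by $G(z)=a(1)$.

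Let $z$ be large and real. We have $a'=\langle w\rangle$, $u'=\langle fw\rangle$ and $ua'-au'=1$. Thus $v=u/a$ satisfies $v'=-a^{-2}$ and $v(0+)=\infty$. There is a conserved quantity:
$$\frac d{dx}\langle\log(u-af)\rangle=u'a'-a'u'=0.$$
It gives $a^2=-c\,g'(v)$ for a constant $c$, and hence $g(v(x))=x/c$. At $x=1$ we obtain $G^2=G_\tau(z/G)$. This is (2), and it extends to $\mathbb C^+$ by analyticity.

Equation (2) determines $G$ from $\tau$ near infinity, and it determines $G_\tau$ from $G$. With (1), this shows that $\mu_f$ and $\nu_f$ determine each other. Expansion of (2) gives
$$\int x^4d\mu_f=2d_0^2+\tfrac43\sum_{k\ge1}d_k^2.\tag{7}$$

### C. The density

With $v=z/G$, equation (2) reads
$$z^2=R(v):=v^2G_\tau(v)=v+d_0+\int\frac{y^2\,d\tau(y)}{v-y}.$$
Put $I(v)=\int y^2|v-y|^{-2}d\tau(y)$. By Biane's theorem [16], $R$ maps $\{v\in\mathbb C^+:I(v)<1\}$ conformally onto $\mathbb C^+$ and extends to a homeomorphism of the closures. The boundary of this domain is a graph over $\mathbb R$, of positive height exactly at the real points where $I>1$.

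On the real axis, $I$ increases to the left of $f_-$, is infinite on $[f_-,f_+]$ by (5), and decreases to the right of $f_+$. Also $I(0)=1$. So the height is positive exactly on an interval $(0,v_*)$ with $v_*>f_+$. The point $v_*$ minimizes $R$ on $(f_+,\infty)$. Put $E^2=R(v_*)$.

On the raised part of the boundary, $\operatorname{Re}R'>1-I=0$. Hence the density is positive and analytic on $(0,E)$. At $v_*$ we have $R'=0$ and $R''>0$, so $G$ is a real power series in $\sqrt{z-E}$ with nonzero linear term. Near $v=0$, the map $z=v\sqrt{G_\tau(v)}$ is invertible and $G_\tau(0)<0$. So the density is also positive and analytic at $0$. This gives the form stated in Theorem 1.

Equation (6) has a smooth real solution at $z=E$. Define $v(x)$ by $g(v(x))=xg(v_*)$, and put $a=(-g'(v)/g(v_*))^{1/2}$ and $u=va$. Differentiation verifies (6). For this solution,
$$a'>0,\qquad u-f_+a\ge c>0.\tag{8}$$

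### D. Removing white noise

Put $\mu_s=\mu_{f+s}$ for $-t_0\le s\le0$, with $t_0$ small. Adding $s$ to $f$ adds $s$ to the kernel in (6), so
$$G_{\mu_s}(z+sG(z))=G(z).\tag{9}$$
Near an interior point of $[-E,E]$, the map $z+sG(z)$ is invertible for small $s$. Near $E$, it has a nondegenerate critical point as a function of $\sqrt{z-E}$. Apply the implicit function theorem in the first case and the analytic Morse lemma in the second. It follows that the density of $\mu_s$ is $\sqrt{E_s^2-x^2}$ times a positive function, where $E_s$ is analytic in $s$ and that function is jointly analytic.

Let $\chi_s$ be the increasing map that carries $\mu_s$ to the semicircle law. The function $\mu_s([x,E_s])^{2/3}$ is analytic with a simple zero at $E_s$. So, for small $t_0$, the map $\chi_s(x)$ is jointly analytic with $\chi_s'>0$ on a fixed open interval $U$ containing all the supports. After shrinking $U$, extend $\chi_s$ to a smooth family of diffeomorphisms of $\mathbb R$ that equal the identity outside a compact set.

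Differentiating (9) gives the Burgers equation $\partial_sG_{\mu_s}+G_{\mu_s}G_{\mu_s}'=0$. Its imaginary part identifies the velocity of the quantiles:
$$b_s(x):=-\frac{\partial_s\chi_s(x)}{\chi_s'(x)}=\mathrm{p.v.}\!\int\frac{d\mu_s(y)}{x-y}\qquad(|x|<E_s).\tag{10}$$

## IV. Linear statistics and the largest eigenvalue

For a matrix $X$ with eigenvalues $x_k$, put $\phi_X=\sum_k\delta_{x_k}$. Let $\|\cdot\|_{-m}$ be the norm dual to $C_b^m(\mathbb R)$.

Call a law $\mu$ *regular* if its density lies between two positive multiples of $\sqrt{E^2-x^2}$. If $\mu$ depends on $N$, we require uniform constants. Let $\bar x_k$ be its $k/N$ quantile. We say that $X$ is *$\alpha$-close* to $\mu$ if $\max_k|x_k-\bar x_k|\le N^{-\alpha}$. A sequence of random matrices *follows* $\mu$ if, for some $\alpha>0$ and some $m$, it is $\alpha$-close with probability tending to one and $\|\phi_X-N\mu\|_{-m}$ is tight.

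We need a class of matrices that contains $S$, $W$, and $S$ with a GOE component removed. Let
$$X=\sum_n\zeta_nK_n+\sum_n\beta_nB_n,\qquad K_n=\sum_kc_kB_{n+k}.\tag{11}$$
Here $\sum|c_k|\le C$, the $\zeta_n$ are independent and centered with $\mathrm E|\zeta_n|^p\le C$, and $\beta$ is an independent centered Gaussian vector. We say that $X$ has *type $f$* if the covariance of $c*\zeta+\beta$ is $d_{n-n'}$, apart from a bounded constant added to the variances at diagonal positions. We require $f>0$ and $\sum(1+|k|)|d_k|\le C$. All these data may depend on $N$. Young's inequality gives
$$\sum_n\|K_n\|_1^j\le CN^{2-j/2}\qquad(j\ge1).\tag{12}$$

**Proposition 4.**

*(a) If $X$ has type $f$, then $\|X\|\le2\sqrt{f_+}+N^{-\alpha}$ with probability tending to one, and $\|\phi_X-N\mu_f\|_{-m}$ is tight.*

*(b) If $f$ is fixed and $X$ has type $f+s$, where $s=s_N\in[-t_0,0]$, then $X$ follows $\mu_{f+s}$.*

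*(c) If $f$ is as in Theorem 3(b) with $N\sum_{k\ge1}d_k^2$ bounded, and $X$ has type $f+s$, then $X$ follows the semicircle law $\mu_{1+s}$.*

*The exponents $\alpha$ and $m$ do not depend on the sequence $s_N$.*

Put $\mathcal S[M]=\mathrm E[XMX]$. Let $X_{\rm free}$ be the matrix of semicircular variables with the same covariance as $X$, in a space with tracial state $\varphi$. We use three known facts.

1. If $\operatorname{Im}Z\succ0$, the equation $M^{-1}=Z-\mathcal S[M]$ has exactly one solution with $\operatorname{Im}M\prec0$, namely $(\mathrm{id}\otimes\varphi)(Z-X_{\rm free})^{-1}$ [17].
2. $\|X_{\rm free}\|\le\lambda_{\max}(H+\mathcal S[H^{-1}])$ for every $H\succ0$ [18].
3. Let $X$ be a sum of independent centered symmetric matrices of norm at most $\varepsilon\le1$. Suppose that $\|\mathrm EX^2\|\le C$ and that the covariance matrix of the entries has norm at most $C/N$. Then $\|X\|\le\|X_{\rm free}\|+C(N^{-1/4}+\varepsilon^{1/3})\log N$ with probability tending to one [19, 20]. Gaussian summands and infinite sums are covered by taking limits.

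For bounded $z$ with $\eta=\operatorname{Im}z>0$, we write $O_*(Y)$ for a quantity bounded by $C\eta^{-C}Y$.

### A. The covariance operator

Let $D=(d_{j-l})_{j,l\le N}$. Let $\omega_{ij}$ be $0$, $\frac12$ or $1$ according as $j<i$, $j=i$ or $j>i$, and put $(D_i)_{jl}=\omega_{ij}\omega_{il}d_{j-l}$. Define
$$\mathcal S_0[M]_{jl}=\frac1N\Big(d_{j-l}\sum_i\omega_{ij}\omega_{il}M_{ii}+\delta_{jl}\operatorname{Tr}D_jM\Big).$$
We claim that
$$\|\mathcal S[M]-\mathcal S_0[M]\|_2\le CN^{-1/2}\|M\|.\tag{13}$$

Pairs of times in the same row contribute
$$\mathcal S_0[M]+N^{-1}\sum_i\big(e_ie_i^TM^TD_i+D_iM^Te_ie_i^T\big).$$
The last sum satisfies the bound in (13), as one sees row by row and column by column. The extra diagonal variance contributes $O(\|M\|/N)$ in operator norm.

Now consider pairs $n,n+k$ in different rows. We use
$$\Big\|\sum_nB_nMB_{n+k}\Big\|\le\|M\|\,\Big\|\sum_nB_n^2\Big\|^{1/2}\Big\|\sum_nB_{n+k}^2\Big\|^{1/2}.$$
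For $|k|\le N$, each of the two families of positions lies in a $|k|\times|k|$ corner of the matrix. So the right side is at most $2|k|\|M\|/N$. The same bound is trivial for $|k|>N$. Summing against $|d_k|$ proves (13).

### B. An approximate solution

Using the solution of (6), define
$$H_{jl}=u(j/N)\delta_{jl}-a(\min(j,l)/N)\,d_{j-l}.$$
The subtracted matrix is $\sum_i(a(\frac iN)-a(\frac{i-1}N))\Pi_iD\Pi_i$, where $\Pi_i$ projects onto the coordinates $\ge i$. Hence $\operatorname{Im}H\succeq\eta$. At $z=E$, (8) gives $H\succeq c$.

Let $\hat w(x,k)$ be the Fourier coefficients of $w$ in $\theta$. We have $|w|\le1/\eta$, $\partial_\theta w=af'w^2$ and $\partial_xw=-(u'-a'f)w^2$. The Wiener algebra norm of $w$ is bounded by a multiple of its $C^1$ norm, and $f'$ lies in that algebra. These identities therefore give
$$\sum_k(1+|k|)\sup_x|\hat w(x,k)|=O_*(1).$$

Put $\tilde M_{jl}=\hat w(j/N,j-l)$. In row $j$ of the product $\tilde MH$, freeze $u$ and $a$ at $j/N$ and extend the inner sum to $\mathbb Z$. The result is the identity matrix. The absolute values of the errors, summed over all entries, total $O_*(1)$. Hence $\|H^{-1}-\tilde M\|_1=O_*(1)$. Riemann sums now give
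$$\sum_i\omega_{ij}\omega_{il}(H^{-1})_{ii}=Na(\min(j,l)/N)+O_*(1),$$
$$\operatorname{Tr}D_jH^{-1}=N(z-u(j/N))+O_*(1).$$
Together with (13), this yields
$$\|H-z+\mathcal S[H^{-1}]\|_2=O_*(N^{-1/2}),\qquad\operatorname{Tr}H^{-1}=NG(z)+O_*(1).\tag{14}$$

At $z=E$ the same argument applies, with constants in place of powers of $\eta$. These constants are uniform over the family $f+s$, because $\tau$ is translated by $s$ and $v_*$ depends continuously on $s$.

### C. Gaussian case

Let $X$ be Gaussian of type $f$. A net argument gives $\mathrm P(\|X\|>L)\le e^{-N}$ for a constant $L$. Put $\mathcal G=(z-X)^{-1}$ and $M=\mathrm E\mathcal G$, so that $-\operatorname{Im}M\succeq c\eta$. Integration by parts gives
$$(z-\mathcal S[M])M=1+\mathrm E\big[\mathcal S[\mathcal G-M]\,\mathcal G\big].$$
The Poincaré inequality gives $\operatorname{Var}\operatorname{Tr}(B\mathcal G)\le C\eta^{-4}\|B\|^2$. By the formula for $\mathcal S_0$ and (13), we get $\mathrm E\|\mathcal S[\mathcal G-M]\|_2=O_*(N^{-1/2})$.

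We now argue as in [21]. The matrices $M$ and $H^{-1}$ solve the equation of Fact 1 with parameters $Z,Z'$, both within $O_*(N^{-1/2})$ of $z$ in $\|\cdot\|_2$. If these errors are at most $\eta/2$, the resolvent identity gives
$$|\operatorname{Tr}M-\operatorname{Tr}H^{-1}|\le4\eta^{-2}\|Z-Z'\|_1=O_*(1).$$
Otherwise $N=O_*(1)$, and the bound $O_*(1)$ is trivial. Thus $\operatorname{Tr}M-NG=O_*(1)$. The Helffer–Sjöstrand formula gives, for some $m_1\ge4$,
$$\|\mathrm E\phi_X-N\mu_f\|_{-m_1}\le C.\tag{15}$$

### D. General innovations

Let $Y=\operatorname{Tr}e^{i\lambda X}$, and let $\partial_n$ be the derivative in the direction $K_n$. Duhamel's formula gives $|\partial_n^jY|\le(|\lambda|\|K_n\|_1)^j$. Also $\sum_n|\partial_nY|^2\le C\lambda^2$.

Apply the Efron–Stein inequality to the $\zeta_n$, expanding to first order about $\zeta_n=0$, and apply the Poincaré inequality to $\beta$. This gives
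$$\operatorname{Var}Y\le C\lambda^2+C\lambda^4\sum_n\|K_n\|_1^4\le C(1+\lambda^4).$$

For the mean, replace $\zeta_n$ by $\sqrt\vartheta\,\zeta_n+\sqrt{1-\vartheta}\,\zeta_n^G$, where $\zeta_n^G$ is Gaussian with the same variance. The cumulant expansion and (12) give
$$\frac d{d\vartheta}\mathrm EY=\frac{\sqrt\vartheta}4\sum_n\mathrm E\zeta_n^3\;\mathrm E\,\partial_n^3Y+O(\lambda^4).$$
The sum is $O(|\lambda|^3)$, by the following bound for arbitrary unitary matrices $U_i$ and lags $k_i$:
$$\sum_n\big|\operatorname{Tr}(U_1B_{n+k_1}U_2B_{n+k_2}U_3B_{n+k_3})\big|\le8.$$
Indeed, the trace consists of at most eight products of three unitary entries, each multiplied by $N^{-3/2}$. The six indices are three row numbers and three column numbers of the folding. So one of the entries is indexed by the row of some $n+k_i$ and the column of some $n+k_j$. This pair determines $n$. The absolute values of the entries of a unitary matrix sum to at most $N^{3/2}$, which proves the bound.

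With (15), we conclude that
$$\mathrm E\big|(\phi_X-N\mu_f)(e^{i\lambda\cdot})\big|\le C(1+|\lambda|)^{m_1}.\tag{16}$$

### E. Proof of Proposition 4 and Theorem 1

Truncate each $\zeta_nK_n$ at norm $N^{-(p-4)/20}$ and recenter it. By (12), both the probability that any truncation occurs and the norm of the total recentering are $O(N^{-(p-4)/4})$. Truncation decreases $\mathcal S$ on positive matrices.

Apply Facts 2 and 3. The choice $H=\sqrt{f_+}$, with (13), gives the norm bound in (a). The matrix $H$ of (14) at the edge gives $\|X\|\le E_s+N^{-\alpha}$ in (b).

For a signed measure $\phi$ of mass zero on $[-L,L]$, Fourier series give
$$\|\phi\|_{-m}\le C\sum_{j\ge1}j^{-m}\,|\phi(e^{ij\cdot/L})|.\tag{17}$$
So (16) gives the tightness in (a), with $m=m_1+2$. Testing against indicators smoothed on the scale $N^{-1/(4m)}$ bounds the Kolmogorov distance by a negative power of $N$. Regularity and the norm bound then give $\alpha$-closeness for some $\alpha>0$. This proves (b) and completes the proof of Theorem 1.

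In (c), $f$ is uniformly Lipschitz and $\langle(f-1)^2\rangle=O(1/N)$. Hence $f_+=1+O(N^{-1/3})$, and (a) gives the required norm bound. Let $G=G_{\mu_{f+s}}$ and $z_1=z-(1+s)G$. By (2), (4) and Taylor's formula, $G=1/z_1+O_*(1/N)$. Thus
$$z':=z_1+(1+s)/z_1=z+O_*(1/N).$$
If $\operatorname{Im}z'\ge\eta/2$, then $1/z_1=G_{\mu_{1+s}}(z')$. Otherwise $N=O_*(1)$. In both cases $G-G_{\mu_{1+s}}=O_*(1/N)$. So $N\|\mu_{f+s}-\mu_{1+s}\|_{-m}$ is bounded for large $m$, and (c) follows from (a). ∎

## V. From linear statistics to the whole spectrum

For a deterministic symmetric matrix $X$, let $\mathcal L_t(X)$ be the joint eigenvalue law of $X+\sqrt tW$.

**Proposition 5.** *Let $\mu$ be regular, $0<\alpha\le\frac12$ and $m\ge3+6/\alpha$. For large $N$, all $t\in[N^{-\alpha/4},1]$, and all $X,X'$ that are $\alpha$-close to $\mu$,*
$$d_{\rm TV}\big(\mathcal L_t(X),\mathcal L_t(X')\big)\le Ct^{-2m}\big(\|\phi_X-\phi_{X'}\|_{-m}+N^{-1}\big).$$

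Let $F$ be the indicator of a spectral event, and put $\Phi(X)=\mathrm EF(X+\sqrt tW)$. This function is entire and orthogonally invariant. Write $\Phi(y)=\Phi(\operatorname{diag}y)$ and $g_k=\partial\Phi/\partial y_k$.

### A. Cycles

Suppose the $y_k$ are distinct. Let $g[\,\cdot\,]$ denote the divided differences of the function $y_k\mapsto g_k$, and let $\partial_{kl}$ be the derivative in the direction $e_ke_l^T+e_le_k^T$. For $j\ge2$ distinct indices,
$$\partial_{k_1k_2}\partial_{k_2k_3}\cdots\partial_{k_jk_1}\Phi(y)=2\,g[y_{k_1},\dots,y_{k_j}].\tag{18}$$
Formulas of this kind are familiar for spectral functions [22]. We give a direct proof.

For $\Phi=\operatorname{Tr}X^n$, both sides equal $2n$ times the complete symmetric polynomial of degree $n-j$ in $y_{k_1},\dots,y_{k_j}$. Next, the derivative of an invariant function along a nonempty proper subset of the edges of the cycle vanishes at a diagonal matrix. To see this, change the sign of a basis vector at a vertex of degree one. Hence both sides of (18) obey the product rule on invariant functions. So (18) holds for all invariant polynomials, and therefore for $\Phi$.

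Put $Z_{kl}=\sqrt NW_{kl}$. By Gaussian integration by parts, the left side of (18) equals
$$(N/t)^{j/2}\,\mathrm E\big[F\,Z_{k_1k_2}\cdots Z_{k_jk_1}\big].$$
For $j=2$, the product is replaced by $Z_{k_1k_2}^2-1$. Different cycles give orthogonal random variables. Bessel's inequality therefore gives
$$\sum_{k_1,\dots,k_j\ \rm distinct}\big|g[y_{k_1},\dots,y_{k_j}]\big|^2\le j\,(N/t)^j.\tag{19}$$
The diagonal entries of $W$ give the same bound for $j=1$.

### B. Smoothness of the gradient

Put $\delta=N^{-\alpha}$, and suppose that $\max_k|y_k-\bar x_k|\le3\delta$. By regularity, an interval of length $\ell\in[\delta^{2/3},1]$ centered in $[-E,E]$ contains at least $cN\ell^{3/2}$ of the $y_k$.

Let $\rho=c_1t^2$ and $x_0\in[-E,E]$. Let $h_0$ be the polynomial that interpolates $g_k$ at all $n\ge cN\rho^{3/2}$ points $y_k\in[x_0-\rho,x_0+\rho]$. Newton's formula for $h_0$ holds for every ordering of these points, and we average it over all orderings. Use (19), the Cauchy–Schwarz inequality, and $n(n-1)\cdots(n-j+1)\ge(n/e)^j$. For complex $z$ with $|z-x_0|\le2\rho$, this gives
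$$|h_0(z)|\le\sum_{j=1}^n\sqrt j\,\Big(\frac{eN}{tn}\Big)^{j/2}(3\rho)^{j-1}\le\frac C\rho.$$
The last step holds because $\rho^2N/(tn)\le C\sqrt{c_1}$, and we take $c_1$ small.

Use Cauchy's estimates, glue these polynomials by a partition of unity on the scale $\rho$, and take a primitive. We obtain a function $h$ with $h'(y_k)=g_k$ for all $k$ and $\|h\|_{C^m}\le\Lambda:=Ct^{-2m}$.

For $v\in\mathbb R^N$, let $\mathcal J_yv$ be the functional $h\mapsto\sum_kv_kh'(y_k)$. We have proved that
$$|v\cdot\nabla\Phi(y)|\le\Lambda\,\|\mathcal J_yv\|_{-m}.\tag{20}$$
By continuity, this also holds when some $y_k$ coincide.

### C. Proof of Proposition 5

Let $x,x'$ be the eigenvalue vectors of $X,X'$. For $y$ in the box $|y-x'|_\infty\le2\delta$, put $v=y-x'$ and $\Delta_y=\sum_k(\delta_{y_k}-\delta_{x_k'})$.

Let $\ell=\delta^{1/3}$. Every $h\in C_b^m$ satisfies
$$\sup_{|x_0|\le E+3\delta}|h''(x_0)|\le\frac C{N\ell^{5/2}}\sum_k|h'(y_k)|+C\ell^{m-2}\|h\|_{C^m}.$$
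To prove this, take $m-1$ subintervals of $[-E,E]$ of length $\ell$, separated by $\ell$ and within $C\ell$ of $x_0$. In each, choose the point $y_k$ with the smallest $|h'(y_k)|$. Then apply Lagrange's formula at these points to the Taylor polynomial of $h'$ at $x_0$ of degree $m-2$.

Since $\delta\ell^{-5/2}\to0$ and $N^2\ell^{m-2}\to0$, Taylor's formula now gives
$$|(\Delta_y-\mathcal J_yv)(h)|\le|v|_\infty\Big(\frac12\sum_k|h'(y_k)|+\frac1N\|h\|_{C^m}\Big).$$
By the Hahn–Banach theorem, the functional splits in the same way as this bound:
$$\Delta_y=\mathcal J_y(v+v')+\mathcal R,\qquad|v'|_\infty\le\tfrac12|v|_\infty,\qquad\|\mathcal R\|_{-m}\le|v|_\infty/N.$$

Now maximize over the box the function
$$\Psi(y)=\Phi(y)-\Lambda\|\Delta_y\|_{-m}-5\Lambda N^{-1}|y-x'|_\infty.$$
If $y\ne x'$, move to $y-\epsilon(v+v')$. The distance to $x'$ becomes at most $(1-\epsilon/2)|v|_\infty$, so we stay in the box. The measure $\Delta_y$ becomes $(1-\epsilon)\Delta_y+\epsilon\mathcal R+O(\epsilon^2)$. By (20), $\Phi$ decreases by at most $\epsilon\Lambda(\|\Delta_y\|_{-m}+\|\mathcal R\|_{-m})+O(\epsilon^2)$.

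Hence $\Psi$ increases by at least $\epsilon\Lambda|v|_\infty/(2N)-O(\epsilon^2)$, and the maximum is attained at $x'$. The inequality $\Psi(x)\le\Psi(x')$, for all $F$, proves the proposition. ∎

### D. Contiguity

**Corollary 6.** *Let $X$ and $X'$ follow the same fixed regular law, and fix $t\in(0,1]$. Then the joint eigenvalue laws of $X+\sqrt tW$ and $X'+\sqrt tW$ are mutually contiguous.*

*Proof.* First let $X,X'$ be deterministic, diagonal and $\alpha$-close, with $\|\phi_{X'}-\phi_X\|_{-m}$ bounded. We may increase $m$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\phi_{X'}-\phi_X$ converges in $\|\cdot\|_{-m-1}$. The limit is a distribution of order at most $m$ and mass zero, supported in $[-E,E]$.

Shrink and mollify this distribution. It is then approximated within $\epsilon$ in $\|\cdot\|_{-m-1}$ by $-(\psi\mu)'$, for some $\psi\in C_c^\infty(-E,E)$.

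Put $X''=X+\psi(X)/N$. Then $\phi_{X''}-\phi_X\to-(\psi\mu)'$ in the same norm. By Proposition 5, $\mathcal L_t(X'')$ is within $C\epsilon+o(1)$ of $\mathcal L_t(X')$. On the other hand, the Gaussian density of $X''+\sqrt tW$ relative to $X+\sqrt tW$ has second moment
$$\exp\big(N\|X''-X\|_2^2/2t\big)\le\exp\big(\|\psi\|_\infty^2/2t\big).$$
So $\mathcal L_t(X)(\mathcal A_N)\to0$ implies $\limsup\mathcal L_t(X')(\mathcal A_N)\le C\epsilon$. Since $\epsilon$ is arbitrary, the deterministic case follows.

For random matrices, suppose that $\mathcal A_N$ has vanishing probability under the first law and, along a subsequence, probability at least $\epsilon$ under the second. By tightness, we can select realizations as above with $\mathcal L_t(X)(\mathcal A_N)\to0$ and $\mathcal L_t(X')(\mathcal A_N)\ge\epsilon/2$. This contradicts the deterministic case. ∎

## VI. Contiguity to the GOE

We treat Theorem 2 and the bounded case of Theorem 3(b) together. In the former, $\mu_s=\mu_{f+s}$. In the latter, $\mu_s=\mu_{1+s}$. In both cases, a matrix of type $f+s$ follows $\mu_s$ by Proposition 4.

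### A. Fat tails

We first give the innovations a Gaussian component. The argument combines Proposition 5 with the reverse heat flow of [23] and the four moment matching of [24].

Since $\xi$ is not two-valued, $\mathrm E\xi^4>1+(\mathrm E\xi^3)^2$. So, for a small fixed $t_1>0$, there is a three-valued variable $\zeta^\circ$ such that $\xi'=\zeta^\circ+\sqrt{t_1}Z$ has the same first four moments as $\xi$. Here $Z$ is an independent standard normal variable.

**Lemma 7.** *Replacing $\xi$ by $\xi'$ changes $P_N$ by $o(1)$ in total variation.*

*Proof.* Let $t=N^{-\epsilon}$, with $\epsilon$ chosen at the end. Put
$$\tilde\varrho=\sum_{j<K}\frac{(-t/2)^j}{j!}\varrho^{(2j)}.$$
Taylor's formula for the heat semigroup shows that $e^{t\partial^2/2}\tilde\varrho-\varrho=O(t^K)$ in $L^1((1+x^4)dx)$. By (A2) and Hölder's inequality, the part of $\tilde\varrho$ on $\{|\tilde\varrho/\varrho-1|>\frac12\}$ is smaller than every power of $t$ in that norm. Discard this part, normalize, and correct the mean and variance by an affine map.

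For large $K$, we obtain a centered variable $\zeta$ with variance $1-t$ and bounded $p$-th moment. The variable $\zeta+\sqrt tZ$ differs from $\xi$ by $O(N^{-9})$, both in total variation and in its first four moments.

For $|n|\le2N^2$, replace $\xi_n$ by $\zeta_n+\sqrt tZ_n$, and write $\xi_n'=\zeta_n'+\sqrt tZ_n$. Leave the other innovations unsplit. The $Z_n$ contribute a covariance at least $tf_-/2$ to $(A_1,\dots,A_{N^2})$. So, with $t'=tf_-/4$, the two folded matrices have the form $X+\sqrt{t'}W$ and $X'+\sqrt{t'}W$. Here $X$ and $X'$ have type $f-t'$ and share the same vector $\beta$ in (11). With probability tending to one, both are $\alpha$-close to $\mu_{-t'}$, where $\alpha$ does not depend on $\epsilon$.

Let $J=\lfloor N^{(p-4)/30}\rfloor$ and $V(X)=(\operatorname{Tr}e^{ijX/L})_{1\le j\le J}$. Choose $m\ge3+6/\alpha$ with $NJ^{1-m}\le1/N$. Let $\Phi$ be as in Section V, with noise $t'$. By Proposition 5 and (17), any two $\alpha$-close matrices satisfy
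$$|\Phi(X_1)-\Phi(X_2)|\le\Lambda\big(|V(X_1)-V(X_2)|+N^{-1}\big),\qquad\Lambda=CN^{2m\epsilon}.$$
Define
$$\Phi_0(v)=\min\Big\{1,\ \inf_{X_1}\big(\Phi(X_1)+\Lambda|v-V(X_1)|\big)\Big\},$$
where the infimum is over $\alpha$-close matrices. Then $\Phi_0$ is $\Lambda$-Lipschitz, and $|\Phi_0\circ V-\Phi|\le\Lambda/N$ on such matrices.

Convolve $\Phi_0$ with a Gaussian of standard deviation $1/J$ in each real coordinate. The result $\Phi_1$ differs from $\Phi_0$ by at most $2\Lambda J^{-1/2}$. Since $0\le\Phi_0\le1$, the chain rule gives
$$|\partial_n^j(\Phi_1\circ V)|\le C\big(J^{5/2}\|K_n\|_1\big)^j\qquad(j\le5).$$
Replace the innovations one at a time. By (12), the total change in $\mathrm E\,\Phi_1(V)$ is $O(J^{13}N^{2-p/2}+N^{-1})=o(1)$.

Finally, choose $\epsilon<\alpha/4$ so small that $\Lambda J^{-1/2}\to0$. All the bounds are uniform in the event. ∎

### B. Relative entropy

Let $q_s$ be the density of the matrix $\chi_s^{-1}(W)$. We show that $q_s$ almost solves the heat equation, and apply Yau's relative entropy method [25].

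**Lemma 8.** *Let $W'$ be an independent copy of $W$. For $0<t\le t_0$, the relative entropy of $\chi_{-t}^{-1}(W')+\sqrt tW$ with respect to $q_0$ is at most $Ct$, uniformly for large $N$.*

*Proof.* Drop the index $s$, and put $\Gamma(x,y)=\log\chi[x,y]$. This function is bounded, together with all its derivatives. For a matrix $Y$ with eigenvalues $y_k$, the change of variables formula gives
$$q(Y)\propto\exp\Big(-\frac N4\sum_k\chi(y_k)^2+\sum_{k\le l}\Gamma(y_k,y_l)\Big).$$
Also $\partial_sq=-\operatorname{div}(q\,b(Y))$, where $b=-\partial_s\chi/\chi'$ is smooth with compact support.

Put $\phi=\phi_Y-N\mu$. The vector field $b(Y)+N^{-1}\nabla\log q$ equals $e(Y)$, where $e=r+\psi/N$ and
$$r=b-\tfrac12\chi\chi'+\int\partial_1\Gamma(\cdot,y)\,d\mu(y),\qquad\psi=\frac{\chi''}{2\chi'}+\int\partial_1\Gamma(\cdot,y)\,d\phi(y).$$
We have
$$\partial_1\Gamma(x,y)=\frac{\chi'(x)}{\chi(x)-\chi(y)}-\frac1{x-y}.$$
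For the semicircle law, the principal value integral in (10) equals $x/2$. So (10) shows that $r=0$ on the support of $\mu$. By analyticity, $r=0$ on $U$. Moreover, $r'$ is bounded and $\|\psi\|_{C^{m+1}}\le C(1+\|\phi\|_{-m})$.

Write $\partial_sq=N^{-1}\operatorname{div}\nabla q-\Xi q$. Then $\Xi=\operatorname{div}(q\,e(Y))/q$, that is,
$$\Xi=\frac12\sum_{k,l}e[y_k,y_l]-N\sum_k(be)(y_k)+N\sum_ke(y_k)^2+\frac12\sum_ke'(y_k)+\frac1N\sum_k\partial_1\partial_2\Gamma(y_k,y_k).$$
Choose a closed interval $U'\subset U$ whose interior contains all the supports, and put
$$\Theta=\|\phi\|_{-m}+\Big(N\sum_k\operatorname{dist}(y_k,U')^2\Big)^{1/2}.$$

The terms of $\Xi$ that contain $r$ are $O(1+\Theta^2)$, since $r$ vanishes on $U$. For the part $\psi/N$ of the first two sums, substitute $\phi_Y=N\mu+\phi$. The term of order $N$ is
$$N\Big(\frac12\iint\psi[x,y]\,d\mu\,d\mu-\int b\psi\,d\mu\Big),$$
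and it vanishes by (10). The other terms of these two sums are $O(\|\psi\|_{C^{m+1}}\|\phi\|_{-m})$. For the term quadratic in $\phi$, we use here that $\phi$ has total variation at most $2N$. The last three sums are $O(1+\Theta^2)$ directly. Thus
$$|\Xi|\le C(1+\Theta^2).$$

Under $q_s$, the quantity $\Theta$ is a $C\sqrt N$-Lipschitz function of $W$ in $\|\cdot\|_2$. Its median is bounded, by Proposition 4 applied to $W$. Gaussian concentration gives $\int e^{c\Theta^2}q_s\le C$, uniformly in $s$ and large $N$.

Let $p_s$ solve $\partial_sp=N^{-1}\operatorname{div}\nabla p$ with $p_{-t}=q_{-t}$. Then $p_0$ is the density of the matrix in the lemma. Let $\mathcal H(s)=\int p_s\log(p_s/q_s)$. Both densities are smooth with Gaussian tails, so integration by parts and the entropy inequality give
$$\mathcal H'=-\frac1N\int p_s\Big|\nabla\log\frac{p_s}{q_s}\Big|^2+\int\Xi\,p_s\le C(1+\mathcal H).$$
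Since $\mathcal H(-t)=0$, Gronwall's inequality finishes the proof. ∎

### C. Proof of Theorems 2 and 3

By Lemma 7, we may use the innovations $\xi'$. For each small fixed $t>0$, we can then write $S=X+\sqrt tW$ with $X$ of type $f-t$. Both $X$ and $\chi_{-t}^{-1}(W')$ follow $\mu_{-t}$. By Corollary 6, $P_N$ is mutually contiguous with the eigenvalue law $P_N^t$ of $\chi_{-t}^{-1}(W')+\sqrt tW$.

Let $Q_N$ be the eigenvalue law under $q_0$. By Lemma 8, the relative entropy of $P_N^t$ with respect to $Q_N$ is at most $Ct$.

If $Q_N(\mathcal A_N)\to0$, the entropy bound gives $P_N^t(\mathcal A_N)\to0$, and hence $P_N(\mathcal A_N)\to0$. Conversely, if $P_N(\mathcal A_N)\to0$, then $P_N^t(\mathcal A_N)\to0$ for every small $t$. Pinsker's inequality gives $\limsup Q_N(\mathcal A_N)\le C\sqrt t$, and we let $t\to0$. This proves Theorem 2 and the bounded case of Theorem 3(b).

For the other case of Theorem 3(b), Proposition 4(a) and (7) show that
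$$\operatorname{Tr}S^4-2N-\tfrac43N\sum_{k\ge1}d_k^2$$
is tight, which gives the claim.

For Theorem 3(a), equal laws $\nu_f=\nu_{\tilde f}$ give the same $Q_{N,f}$, so Theorem 2 applies. If $\nu_f\ne\nu_{\tilde f}$, then $\mu_f\ne\mu_{\tilde f}$ by Theorem 1, and one linear statistic separates the two series. ∎

## VII. Concluding Remarks

For an admissible series, every property that the GOE spectrum has with probability tending to one also holds for $\chi(S)$. One example is the sharp bulk rigidity on the scale $(\log N)/N$, with its exact constant [13, Theorem 1.8(i)]. The general bound for correlated matrices is $N^{-1+\epsilon}$ [7].

Theorem 1 also bears on the comparison of Wigner and Wishart matrices in [1]. By (2), the squared eigenvalues follow the Marchenko–Pastur law of a square Wishart matrix with population spectrum $\tau$. Equation (2) with $\nu_f$ in place of $\tau$ is proposed in [2] for a model with independent rows. That version would give the coefficient $2$ instead of $4/3$ in (7).

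The results have limits.

- Contiguity excludes consistent tests, but it does not exclude tests with partial power.
- Some moment condition is necessary. For i.i.d. $t$ variables with at most four degrees of freedom, an entry of $S$ exceeds $3$ with probability bounded below, so contiguity to the GOE fails.
- Power decay with $\gamma\le2$, which includes the transition at $\gamma=1/2$ studied in [1], is not covered.

## Appendix A. Comparison of the sixth moment

By (1), the third central moment of $\tau$ is half that of $\nu_f$. For $d_0=1$, equation (2) then gives
$$\int x^6d\mu_f=5+4\langle(f-1)^2\rangle+\tfrac12\langle(f-1)^3\rangle.$$
For $d_k=r^{|k|}$, this equals $5+8\kappa+3\kappa^2$ with $\kappa=r^2/(1-r^2)$. The formula in [1] has $8/3$ in place of $3$. The simulation averages reported there for $N=1024$ favor the present value.

| $r$ | Theorem 1 | Formula of [1] | Simulation in [1] |
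|---|---|---|---|
| 0.5 | 8.000 | 7.963 | 8.009 |
| 0.6 | 10.449 | 10.344 | 10.449 |
| 0.7 | 15.456 | 15.148 | 15.449 |
| 0.8 | 28.704 | 27.650 | 28.573 |
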